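# Continuity of the Bellman Function in Linear Time-Optimal Problems with a Scalar Control and Linear State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the time-optimal transfer to the origin for a controllable autonomous linear system with a bounded scalar control, under finitely many linear state constraints that hold strictly at the origin. No inward pointing condition is imposed. We prove that in dimension $n\le6$ the Bellman function is continuous on the whole admissible set. The same holds in every dimension for one linear constraint, and for a chain of integrators with box constraints. The bound six is sharp: for every $n\ge7$ we give two linear constraints for the chain of $n$ integrators under which the Bellman function is discontinuous.

## 1 Statement of the Problem

Consider the time-optimal problem
$$\dot x=Ax+bu,\qquad x(0)=x_0,\quad x(T)=0,\qquad |u|\le1,\qquad T\to\min, \tag{1}$$
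under finitely many linear state constraints
$$h_i=c_ix+d_i\ge0\qquad(d_i>0). \tag{2}$$
Here $x\in\mathbb R^n$, the control $u$ is scalar and measurable, the pair $(A,b)$ is constant and controllable, and the $c_i$ are nonzero row vectors. Let $K$ be the polyhedron (2). The *admissible set* $\mathcal D$ consists of the points from which the origin can be reached within $K$, and the *Bellman function* $V(x_0)$ is the minimal time. We ask whether $V$ is continuous on $\mathcal D$, including the boundary points that belong to $\mathcal D$.

Without state constraints the positive answer is classical, see [7]. Dmitruk and Samylovskiy [4] constructed the synthesis for the double integrator with one constraint (2). Depending on the slope of the constraint, either $\mathcal D$ is closed and $V$ is continuous, or $V$ tends to infinity near a part of $\partial\mathcal D$. They also found degenerate multipliers for trajectories starting on $\partial\mathcal D$. They proposed to study this degeneracy in general, and to pass to dimension three.

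The usual route to continuity under state constraints is Soner's inward pointing condition [10] and the theorems on neighboring feasible trajectories based on it [1, 5]; for higher order conditions see [2]. Soner's condition already fails in [4]. On a facet with $c_ib=0$ the control does not affect the normal velocity at all. A trajectory can then be forced to run along a barrier inside $K$, see [3]. For chains of integrators with box constraints, the switching surfaces in dimension three are given in [12]. Chattering of Robbins' type [8] appears from dimension four on [11]. To our knowledge, the continuity of $V$ for general constraints (2) has not been settled.

We need some terminology. The *order* $r_i$ of a constraint is the least $r$ with $c_iA^{r-1}b\ne0$. We call the constraint *lower* if this number is positive, and *upper* if it is negative. The constraint is *flat* at a point if $h_i$ and its time derivatives of orders less than $r_i$ vanish there. These derivatives do not depend on the control. A point of $K$ is a *pinch point* if a lower and an upper constraint, both of order at least three, are flat at it.

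We prove that $V$ is continuous on $\mathcal D$ if $n\le6$, and also, for any $n$, if $K$ has no pinch points (Theorem 1). In both cases the whole set of trajectories that stay in $K$ on a given time interval depends continuously on the starting point, as long as this set is nonempty. For every $n\ge7$ we then construct a problem with two constraints in which $V$ has a jump at a pinch point (Theorem 2).

## 2 The Forced Arc

In Secs. 2 and 3 we allow slightly more general data, which will be needed in Sec. 4.2. A *system* $\Pi$ consists of:

- a controllable pair $(A,b)$, a time interval $[t_0,T]$ and an initial state;
- a compact control interval $U$ with $0\in\operatorname{int}U$;
- constraints $h_i=c_ix+d_i(t)\ge0$ with $c_i\neq0$ and positive analytic $d_i$.

There is no terminal condition. A control with values in $U$ is *feasible* if the constraints hold along its trajectory. The set $F(\Pi)$ of feasible controls is convex and compact in the weak* topology, which is metrizable on bounded sets. Convergence of controls always refers to this topology. It implies uniform convergence of trajectories.

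**Lemma 1.** *Let $u_1,u_2\in F(\Pi)$ differ on a subset of positive measure of $[t_0,t']$, and let $m(t)$ be the trajectory of $(u_1+u_2)/2$. Then for some $s<t'$ every point of a neighborhood of $m(s)$ can be reached at time $s$ by a control feasible on $[t_0,s]$. In particular, for $\theta<1$ close to $1$ there is a feasible trajectory equal to $\theta m$ on $[s,T]$, and there $h_i\ge(1-\theta)d_i>0$.*

**Proof.** Let $e$ be the difference of the two trajectories, and $v=u_1-u_2$. If $h_i=0$ at $m(t)$, then $c_ie(t)=0$. Almost everywhere on the zero set of $c_ie$, its derivatives up to order $r_i$ vanish, whence $c_iA^{r_i}e+(c_iA^{r_i-1}b)v=0$. Thus $|v|\le C|e|$ a.e. on the contact set of $m$.

If $v=0$ a.e. on the rest of $[t_0,t']$, Gronwall's inequality gives $e=0$, a contradiction. Hence there is a segment $[s',s]\subset(t_0,t')$ without contact points, and a subset $E$ of it, of positive measure, on which the mean control is separated from $\partial U$. By analyticity and controllability, the vectors $e^{A(s-t)}b$ span $\mathbb R^n$ as $t$ runs over any set of positive measure. So small variations of the control on $E$ cover a neighborhood of $m(s)$. $\square$

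**Lemma 2.** *For $x_0\in\mathcal D$ the optimal control in problem (1), (2) is unique.*

**Proof.** Existence follows from compactness. Apply Lemma 1 to two distinct optimal controls. From a small ball around $\theta m(s)$ we can continue feasibly with the control $\theta(u_1+u_2)/2$. At times $t$ close to $T$ we so reach a ball of fixed radius around $\theta m(t)$. Since $m(T)=0$, this ball contains the origin for some $t<T$, a contradiction. $\square$

We write $\Pi_k\to\Pi$ if the time interval, $U$ and the orders $r_i$ are common to all the systems, the data $A,b,c_i$ and the initial states converge, and the $d_i$ converge uniformly. Suppose that $\Pi_k\to\Pi$ and that there are controls $u_k\in F(\Pi_k)$. We study the property

**(A)** *every control in $F(\Pi)$ is a limit of controls from $F(\Pi_k)$.*

Our assumptions are inherited by subsequences, so it is enough to obtain limit points. A control is called *approximable* on an initial time interval if it is a limit point of controls feasible for $\Pi_k$ on that interval. The approximable controls form a closed set. We make two reductions.

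1\) Let $[t_0,\tau]$ be the largest interval on which all controls from $F(\Pi)$ coincide. We call the corresponding motion the *forced arc*, and denote its endpoint by $x_*$. All limit points of $u_k$ lie in $F(\Pi)$, so $u_k$ converges on $[t_0,\tau]$ to the common control. If $\tau=T$, this proves (A).

Otherwise we keep $u_k$ on $[t_0,\tau]$, restart all systems at $\tau$, and shift the time so that $\tau=0$. The new initial states $x_k$ tend to $x_*$. By Lemma 1, for each $t'>0$ some feasible control of $\Pi$ satisfies all state constraints strictly on $[t',T]$. A countable convex combination of such controls is strictly feasible on $(0,T]$. By convexity, strictly feasible controls are dense in $F(\Pi)$.

It is enough to approximate each strictly feasible control $u$ on some interval $[0,\delta]$, since the approximations can then be continued by $u$ itself. Below, $\delta>0$ is small and depends only on $\Pi$.

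2\) Suppose that a constraint is not flat at $x_*$ at time $0$. Then $h_i\ge ct^p$ on $[0,\delta]$ for *every* control of $\Pi$, with some $c>0$ and $p<r_i$. Hence there are $\vartheta_k\to0$ such that all these constraints hold for $\Pi_k$ on $[\vartheta_k,\delta]$ under every control. We will never change $u_k$ on $[0,\vartheta_k]$. Thus only the flat constraints need to be considered.

## 3 The Case of Flat Constraints of One Type

**Lemma 3.** *Property (A) holds if the constraints that are flat at the end of the forced arc are all lower or all upper.*

**Proof.** Let them be lower. Their kernels $c_ie^{At}b$ are positive on $(0,\delta]$, both for $\Pi$ and for $\Pi_k$ with large $k$. So increasing the control increases each $h_i$.

Take a strictly feasible $u$ and $\sigma\in(0,\delta)$. For $\Pi_k$ use $u_k$ on $[0,\vartheta_k]$, the value $\max U$ on $[\vartheta_k,\sigma]$, and $u$ on $[\sigma,\delta]$. On $[0,\sigma]$ this control is feasible by comparison with $u_k$. Its limit is not less than $u$, so it is strictly feasible on $[\sigma,\delta]$. Hence the control is feasible on $[0,\delta]$ for large $k$. It remains to let $\sigma\to0$. $\square$

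## 4 The Case of Flat Constraints of Both Types

We return to the system (1), (2). The systems $\Pi_k$ now differ only in their initial states $x_k\to x_*$, and Steps 1 and 2 are assumed to be done.

3\) Normalize the flat constraints by $|c_iA^{r_i-1}b|=1$, and put
$$G_i(t)=|c_ie^{At}b|=\frac{t^{r_i-1}}{(r_i-1)!}\,(1+O(t)).$$
Starting from $x_*$, the feedback $u=-c_iA^{r_i}x/(c_iA^{r_i-1}b)$ keeps $h_i\equiv0$. It gives an analytic *boundary control* $\beta_i(t)$, possibly with values outside $[-1,1]$. Along a trajectory from $x_k$ we have
$$h_i=G_i*(u-\beta_i)+o(1)\ \ \text{(lower)},\qquad h_j=G_j*(\beta_j-u)+o(1)\ \ \text{(upper)}. \tag{3}$$
Here $*$ is the convolution on $[0,t]$. The terms $o(1)$ do not depend on $u$ and tend to zero in $C^1$ as $k\to\infty$. We regard $u\ge-1$ and $u\le1$ as a lower and an upper constraint of order zero, with $G$ the Dirac measure and $\beta=\mp1$.

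**Lemma 4.** *If $i$ is lower and $j$ is upper, then $\beta_i<\beta_j$ on $(0,\delta]$. If both are state constraints and $\gamma\ge0$ is the order of vanishing of $\beta_j-\beta_i$ at $0$, then*
$$r_i+r_j+\gamma\le n. \tag{4}$$

**Proof.** Along a strictly feasible trajectory from $x_*$,
$$G_i*G_j*(\beta_j-\beta_i)=G_j*h_i+G_i*h_j>0.$$
By analyticity this gives the first assertion.

The trajectory of $\beta_i$ obeys a linear equation and lies in the affine subspace where $h_i$ is flat. This subspace has dimension $n-r_i$. Hence, along this trajectory, $\dot h_j$ satisfies a homogeneous linear differential equation of order $n-r_i$. But $\dot h_j$ has a zero of order exactly $r_j+\gamma-1$ at $t=0$. This number must be less than $n-r_i$. $\square$

Let $\beta_-$ be the largest of the lower boundary controls, and $\beta_+$ the smallest of the upper ones. For small $\delta$ each of them coincides on $[0,\delta]$ with one of the $\beta_i$, and $-1\le\beta_-<\beta_+\le1$ on $(0,\delta]$. An analytic function $\bar u$ with $\beta_-<\bar u<\beta_+$ on $(0,\delta]$ will be called a *central control*.

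**Lemma 5.** *Property (A) holds if either a central control or $\beta_+$ is approximable on some interval $[0,\delta']$.*

**Proof.** Let a central control $\bar u$ be approximable, and let $w_i(t)$ be the value of $h_i$ along its trajectory from $x_*$. After decreasing $\delta$, each $w_i$ is either increasing on $[0,\delta]$ or separated from zero there. This also applies to the constraints of order zero.

For a feasible $u$, extend $v=u-\bar u$ by zero to $t<0$, and consider the control $\bar u(t)+\theta v(t-\sigma)$ with $0<\theta<1$. If $\sigma$ is small, then along its trajectory
$$h_i(t)\ge w_i(t)-\theta w_i(t-\sigma)>0\qquad\text{on }[\sigma,\delta].$$
So the approximations of $\bar u$ on $[0,\sigma]$ can be continued by this control. Letting $\sigma\to0$ and then $\theta\to1$, we see that $u$ is approximable.

Now let $\beta_+$ be approximable on $[0,\delta']$. Use its approximations on $[0,\sigma]$, the value $-1$ on $[\sigma,\sigma+\varepsilon]$, and a central control $\bar u$ afterwards. The upper constraints hold on $[\sigma,\sigma+\varepsilon]$ by comparison, and in the limit they hold strictly on $[\sigma+\varepsilon,\delta']$. The lower state constraints hold strictly in the limit on $[\sigma,\delta']$ when $\varepsilon=0$, and hence for small $\varepsilon$. Letting $\varepsilon,\sigma\to0$, we find that $\bar u$ is approximable. $\square$

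### 4.1 The case when the nearest constraints on one side have order at most two

**Lemma 6.** *Suppose that $\beta_j(0)>\beta_+(0)$ for every flat upper constraint of order at least three. (There may be no such constraints.) Then (A) holds.*

**Proof.** We will find an arbitrarily early moment at which $u_k$ can be switched to $\beta_+$. Write a control as $u=\beta_+-v$, so that $|v|\le2$, and define
$$\ddot q=v,\qquad q(0)=\dot q(0)=0,\qquad I(t)=\int_0^t|q|\,ds .$$
The state constraints (3) become
$$W_i-G_i*v+o(1)\ge0\ \ \text{(lower)},\qquad W_j+G_j*v+o(1)\ge0\ \ \text{(upper)},$$
where $W_i=G_i*(\beta_+-\beta_i)$ and $W_j=G_j*(\beta_j-\beta_+)$. By analyticity, on $(0,\delta]$ the $W_j$ are nonnegative and nondecreasing, and
$$W_i>0,\qquad t\dot W_i\ge(r_i-\tfrac14)W_i. \tag{5}$$
For any smooth kernel,
$$G*v=G(0)\dot q+\dot G(0)q+\ddot G*q. \tag{6}$$

Choose $\lambda\ge0$, and then $\delta$, so that $e^{\lambda\delta}\le2$ and all kernels of order at least three satisfy $\ddot G\ge0$ and $\dddot G+\lambda\ddot G\ge0$ on $[0,\delta]$.

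The constraint whose boundary control is $\beta_+$ has order at most two. Integrating it if necessary and using (6), we get for every control satisfying it
$$q\ge-CI-o(1). \tag{7}$$
For small $\delta$ this bound on the negative part of $q$ implies
$$I(t)\le2\int_0^te^{\lambda s}q\,ds+o(1). \tag{8}$$

Let $q_k$ correspond to $u_k$. We may assume that $q_k\to q$ in $C^1$. If $q=0$ near $t=0$, then $\beta_+$ is approximable there, and Lemma 5 applies. Otherwise (8) gives $\int_0^te^{\lambda s}q\,ds>0$ for all $t\in(0,\delta]$.

Fix $\sigma\in(0,\delta)$. There is $\kappa>0$ such that, for large $k$, the function
$$\Phi_k(t)=\int_0^te^{\lambda s}\,(q_k(s)-\kappa s)\,ds$$
is positive on $[\sigma,\delta]$. It is negative for small $t>0$, because $|q_k(s)|\le s^2$. So it attains its negative minimum over $[0,\delta]$ at a point $t_2\in(0,\sigma)$. There, in view of (8),
$$q_k(t_2)=\kappa t_2,\qquad \dot q_k(t_2)\ge\kappa,\qquad I_k(t_2)\le2\kappa t_2^2+o(1). \tag{9}$$

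Let $t_1\le t_2$ be the last point at which $\dot q_k=\kappa$. Clearly $t_1\ge\kappa/2$. Take the control equal to $u_k$ before $t_1$ and to $\beta_+$ after $t_1$, and mark its functions by a tilde. On $[t_1,\delta]$ the function $\tilde q$ is linear with slope $\kappa$, and $\tilde q\le\kappa t$. By (7) and (9), $|\tilde q|+\tilde I=O(\delta\kappa)$ on this interval for large $k$. The constants here and below do not depend on $\sigma$ and $\kappa$. Applying (6) to $G$ and $\dot G$, we obtain on $[t_1,\delta]$
$$\begin{aligned}
&G*\tilde v=\kappa(1+O(\delta)),\quad \tfrac d{dt}(G*\tilde v)=O(\kappa)&&\text{for order one},\\
&\tfrac d{dt}(G*\tilde v)=\kappa(1+O(\delta))&&\text{for order two}.
\end{aligned} \tag{10}$$

We now check all state constraints on $[t_1,\delta]$ for large $k$. Put $E=q_k-\tilde q$. This function vanishes before $t_1$ and is nondecreasing on $[t_1,t_2]$.

*Upper constraints.* By (10), those of order one are positive and those of order two increase. In particular, $\tilde q$ satisfies (7), so $\tilde q\ge-Ct^3-o(1)$. For an order $r\ge3$ the assumption gives $W_j\ge ct^r$. Hence $h_j\ge ct^r-Ct^{r+1}-o(1)>0$ for $\kappa/2\le t\le\delta$.

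*Lower constraints of order one.* Feasibility at $t_1$ and (10) give $W_i(t_1)\ge\kappa/2$. By (5), $\dot W_i\ge3\kappa/(8\delta)$ on $[t_1,\delta]$. So $h_i$ increases there.

*Lower constraints of order two.* On $[t_1,t_2]$ the switching adds to $h_i$ the quantity $E+\ddot G_i*E\ge(1-C\delta)E\ge0$. Feasibility of $u_k$ at $t_2$ and (9) give $W_i(t_2)\ge\kappa t_2(1-O(\delta))$. By (5), for $t\ge t_2$,
$$\dot W_i(t)\ge\tfrac74\,W_i(t_2)/t_2\ge\tfrac32\kappa .$$
By (10), $h_i$ increases on $[t_2,\delta]$.

*Lower constraints of order at least three.* The function $J(t)=\int_0^te^{\lambda s}E\,ds$ is nonnegative. For $t\le t_2$ this is clear, and for $t\ge t_2$ we have $J(t)\ge\Phi_k(t)-\Phi_k(t_2)\ge0$. The switching adds to $h_i$ the quantity
$$\ddot G_i*E=\ddot G_i(0)e^{-\lambda t}J(t)+\int_0^t(\dddot G_i+\lambda\ddot G_i)(t-s)\,e^{-\lambda s}J(s)\,ds\ \ge0 .$$

Thus the new control is feasible and equals $\beta_+$ on $[\sigma,\delta]$. Since $\sigma$ is arbitrary, $\beta_+$ is approximable, and Lemma 5 applies. $\square$

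The change $(b,u)\mapsto(-b,-u)$ gives the same assertion with the two types interchanged.

### 4.2 The case of third order constraints on both sides

4\) Let $n\le6$, and suppose that neither Lemma 6 nor its symmetric version applies. Then there are a lower constraint $i$ and an upper constraint $j$, of orders at least three, with $\beta_i(0)=\beta_-(0)$ and $\beta_j(0)=\beta_+(0)$. By (4), all flat constraints have orders at most three, and $\beta_-(0)<\beta_+(0)$. So there is a *constant* central control $\bar u$.

On small time scales we will arrive at the model
$$\dddot Y=v\in[-\alpha_1,\alpha_2],\qquad \pm Y^{(3-r_i)}+\omega_it^{r_i}\ge0,\qquad t\ge1, \tag{11}$$
where $\alpha_1,\alpha_2,\omega_i>0$, $r_i\in\{1,2,3\}$, and each constraint has its own sign. These constraints define a box for $(Y,\dot Y,\ddot Y)$ that contains zero and grows with time.

**Lemma 7.** *If an initial state of (11) admits a trajectory feasible on $[1,\infty)$, then it admits one with $Y^{(3-r)}=o(t^r)$ as $t\to\infty$, for $r=1,2,3$.*

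**Proof.** Suppose first that there are two feasible trajectories, and let $m$ be their mean. By Lemma 1, some feasible trajectory equals $\theta m$ for $t\ge s$, where $\theta<1$. Take a smooth nonincreasing function $\chi_0$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Replace the factor $\theta$ by $\chi(t)=\theta\chi_0(\varepsilon\log(t/s))$. Since $m^{(3-r)}=O(t^r)$, we have
$$(\chi m)^{(3-r)}=\chi m^{(3-r)}+O(\varepsilon t^r),\qquad r=0,\dots,3.$$
For small $\varepsilon$ this trajectory is feasible, and it vanishes for large $t$.

Now let the feasible trajectory $Y$ be unique. We claim that if $\dot Y(t_0)>0$ and $\ddot Y(t_0)>0$, then $v=-\alpha_1$ in a right neighborhood of $t_0$.

Let $t_1\le\infty$ be the first zero of $\ddot Y$ after $t_0$. Define a trajectory $Z$ that follows $Y$ up to $t_0$, has $v=-\alpha_1$ until $\ddot Z=0$, and then moves with a constant velocity $p>0$. On $[t_0,t_1)$,
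$$0\le\ddot Z\le\ddot Y,\qquad 0<\dot Z\le\dot Y,\qquad Y(t_0)\le Z\le Y,$$
so $Z$ is feasible there. If $t_1<\infty$, keep the velocity $p$ until the time $t_2\ge t_1$ at which $Z=Y(t_1)$. After that put
$$Z(t)=(1-\theta)Y(t_1)+\theta\,Y(t-t_2+t_1),\qquad \theta=p/\dot Y(t_1)\le1 .$$
The junction is of class $C^2$. Since the box is convex and grows with time, $Z$ remains feasible. By uniqueness $Z=Y$, which proves the claim.

Symmetrically, $v=\alpha_2$ a.e. where $\dot Y<0$ and $\ddot Y<0$. It follows that the function
$$\tfrac12\ddot Y^2+\alpha_1\max(\dot Y,0)+\alpha_2\max(-\dot Y,0)$$
is nonincreasing. Indeed, its derivative is $\ddot Y(v+\alpha_1)\le0$ where $\dot Y>0$, is $\ddot Y(v-\alpha_2)\le0$ where $\dot Y<0$, and vanishes a.e. where $\dot Y=0$. So $\dot Y$ and $\ddot Y$ are bounded, and $Y$ itself has the required property. $\square$

5\) Let $\bar x$ be the trajectory of $\bar u$ from $x_*$. Along it $h_i=\omega_it^{r_i}(1+O(t))$ with $\omega_i>0$. Put
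$$v=u-\bar u,\qquad x-\bar x=\sum_{l=1}^nY_l\,A^{l-1}b .$$
Choose $\varepsilon_k\to0$ with $\varepsilon_k\ge\vartheta_k$ and $|x_k-x_*|=o(\varepsilon_k^n)$. Divide the time by $\varepsilon_k$, the coordinate $Y_l$ by $\varepsilon_k^l$, and $h_i$ by $\varepsilon_k^{r_i}$. The rescaled states of the trajectories of $u_k$ at time $1$ are bounded.

Along a subsequence, the rescaled systems converge on each interval $[1,R]$ to the chain $\dot Y_1=v$, $\dot Y_l=Y_{l-1}$, with the constraints (11) on $Y=Y_3$. The rescaled $u_k$ converge to a control feasible on $[1,\infty)$. By Lemma 7, for any $\nu>0$ there are $R$ and a feasible trajectory of the limit system with
$$|Y_l(R)|<\nu R^l,\qquad l=1,\dots,n. \tag{12}$$

If a constraint in (11) is flat, then $\ddot Y<0$ for a lower constraint and $\ddot Y>0$ for an upper one. So constraints of different types are never flat simultaneously, and Lemma 3 applies. Hence (12) is also achieved by feasible trajectories of the rescaled systems with large $k$.

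In the original variables, $|Y_l(t_k)|<\nu t_k^l$ at the time $t_k=R\varepsilon_k$. Continue with $v=0$. Then on $[t_k,\delta]$
$$|c_i(x-\bar x)(t)|\le\sum_l|Y_l(t_k)|\,|G_i^{(l-1)}(t-t_k)|\le C\nu t^{r_i},$$
where $C$ does not depend on $\nu$ or $k$. For small $\nu$ this continuation is feasible. Since $t_k\to0$, the control $\bar u$ is approximable, and Lemma 5 gives (A).

All cases with $n\le6$ have now been examined. If $K$ has no pinch points, then Lemma 3, Lemma 6 or its symmetric version applies in any dimension. We obtain the following result.

**Theorem 1.** *In problem (1), (2), let the pair $(A,b)$ be controllable and all $d_i>0$. Suppose that $n\le6$, or that $K$ has no pinch points. Then:*

*(a) for every $T>0$, the set of trajectories that start at $x_0$ and stay in $K$ on $[0,T]$ depends continuously on $x_0$, in the Hausdorff metric of $C[0,T]$, on the set of those $x_0$ for which it is nonempty;*

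*(b) $V$ is continuous on $\mathcal D$ and tends to $+\infty$ at every point of $\overline{\mathcal D}\setminus\mathcal D$;*

*(c) the optimal trajectory, extended by zero, depends continuously on $x_0\in\mathcal D$ in the uniform norm.*

**Proof.** Assertion (a) follows from (A) and compactness. Compactness also shows that $V$, extended by $+\infty$, is lower semicontinuous on $\mathbb R^n$.

Let $x_k\to x_0$ in $\mathcal D$, and let $T=V(x_0)$. Each $x_k$ admits a trajectory in $K$ on $[0,T]$, because one can wait at the origin. By (a), these trajectories can be chosen so that their endpoints $x_k'$ tend to zero. Local controllability gives $V(x_k')\to0$. Hence $\limsup V(x_k)\le T$, which proves (b). Every limit point of the optimal trajectories from $x_k$ is now optimal for $x_0$, and Lemma 2 gives (c). $\square$

*Remark 1.* There are no pinch points if $K$ is a half-space or a slab, or if all constraints have order at most two. There are none for the chain $x^{(n)}=u$ with bounds $-a_l\le x^{(l)}\le b_l$, where $a_l,b_l>0$. Indeed, if a bound on $x^{(l)}$ is flat, then $x^{(l)}\ne0$ and all higher state derivatives vanish. So at most one bound is flat at any point. In all these cases Theorem 1 holds in every dimension.

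## 5 The Case $n\ge7$

### 5.1 Description of the example

First let $n=7$. It is convenient to take the control bound $7/2$, which becomes $1$ after rescaling $x$. With $\partial=d/dt$, consider
$$x^{(7)}=u,\qquad |u|\le\tfrac72,$$
$$z:=1-(\partial+1)^3x\ge0,\qquad y:=\partial(\partial+1)^3x+\eta(1+4\dot x)\ge0, \tag{13}$$
where $\eta>0$ is small. Both constraints are strict at the origin. The constraint $z$ is upper of order four, and $y$ is lower of order three.

6\) Put $\varphi(t)=e^{-t}(1+t+t^2/2)$ and $\bar x(t)=1+\frac14\int_t^\infty\varphi$. Along $\bar x$,
$$z\equiv0,\qquad y=w(t):=\eta(1-\varphi(t)),\qquad u=\bar u(t):=-\tfrac18e^{-t}(t^2-10t+20).$$
The function $w=\eta t^3(1+O(t))/6$ is increasing, $\bar u(0)=-5/2$, and $|\bar u|\le5/2$. The initial state $x_*$ of $\bar x$ is a pinch point.

For any trajectory put $e=x-\bar x$ and $m=((\partial+1)^2e,\,(\partial+1)e,\,e)$. Then
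$$\dot z=w-y+4\eta\dot e,\qquad \dddot y=u-\bar u+\dddot w+3e^{(6)}+3e^{(5)}+(1+4\eta)e^{(4)},$$
$$\dot m_1=-m_1-z,\qquad \dot m_2=m_1-m_2,\qquad \dot m_3=m_2-m_3 . \tag{14}$$
At each time, $(y,\dot y,\ddot y,z,m)$ are affine coordinates of the state. The derivatives $e,\dots,e^{(6)}$ are linear combinations of $m$, $z$, $y-w$, $\dot y-\dot w$, $\ddot y-\ddot w$ with bounded coefficients. By (14), on any time interval $|m|_\infty$ does not exceed the larger of its initial value and $\sup|z|$.

7\) Define the local time scale $\ell(t)=(3w(t)/8)^{1/3}$. It is increasing, and $\ell(t)\le\eta^{1/3}t$. Near a moment $t\in(0,\eta]$, write the time as $t+\ell s$ with $\ell=\ell(t)$, and put
$$y=\ell^3\hat y,\qquad z=\ell^4\hat z,\qquad m=\ell^4\hat m .$$
Primes will denote derivatives in $s$. As $\eta\to0$, the coefficients and free terms of the resulting linear system tend to those of
$$\hat y'''=u+\tfrac52\in[-1,6],\qquad \hat z'=\tfrac83-\hat y,\qquad \hat m'=0. \tag{15}$$
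The convergence holds with all derivatives on bounded intervals of $s$, uniformly in $t\in(0,\eta]$. Also $\ell(t+\ell s)/\ell(t)\to1$ uniformly. In this section $o(1)$ refers to $\eta\to0$.

### 5.2 A periodic trajectory of the limit system

8\) Let $y^0(0)=y^{0\prime}(0)=0$ and $y^{0\prime\prime}(0)=2$. Let $y^{0\prime\prime\prime}$ equal $-1$, $6$, $-1$ on $(0,5)$, $(5,6)$, $(6,7)$, respectively. The values of $(y^0,y^{0\prime},y^{0\prime\prime})$ at $s=5,6,7$ are
$$(\tfrac{25}6,-\tfrac52,-3),\qquad(\tfrac76,-\tfrac52,3),\qquad(0,0,2).$$
So $y^0$ extends with period $7$, and $y^0>0$ on $(0,7)$. Its mean value is $8/3$, and it exceeds $8/3$ exactly on $(2,11/2)$. Hence the solution $z^0$ of $z^{0\prime}=8/3-y^0$ with $z^0(11/2)=0$ is periodic and nonnegative. It has one zero per period, and $z^{0\prime\prime}>0$ there.

9\) A variation $\Delta$ of the seventh order chain produces, in the limit system, the variations $\Delta z=-\Delta'''$ and $\Delta y=\Delta^{(4)}$. Shifts of the two switching times give, to first order,
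$$\Delta'''=Q(s)+a_1(s-5)_+^3+a_2(s-6)_+^3,$$
where $Q=Q_0+Q_1s+Q_2s^2+Q_3s^3$ is determined by the initial data. The conditions $\Delta z(11/2)=\Delta y(7)=0$ determine the shifts uniquely:
$$a_1=-8Q(\tfrac{11}2),\qquad a_2=-4a_1-\tfrac13Q'(7). \tag{16}$$

Let $M$ be the $7\times7$ matrix that takes $(\Delta,\dots,\Delta^{(6)})$ at $s=0$ to its value at $s=7$ under this rule. On the invariant subspace $Q=0$ it is the shift of quadratic polynomials, with all eigenvalues equal to $1$. On the cubics it acts by
$$Q(s)\mapsto Q(s+7)+a_1(s+2)^3+a_2(s+1)^3 .$$
The image has no linear term. The polynomial $P=-\frac83+s^2-\frac16s^3$, which corresponds to a shift of time, is fixed. Further,
$$1\mapsto97+32s^3+48P,\qquad s^3\mapsto15930+5255s^3+7860P .$$
Thus the eigenvalues of $M$ are $0$, $1$ (four times), and those of
$$M_0=\begin{pmatrix}97&15930\\32&5255\end{pmatrix}.$$
This matrix has trace $5352$ and determinant $-25$. Its eigenvalues are a number $\Lambda\in(5352,5353)$ and $-25/\Lambda$.

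### 5.3 Trajectories with infinitely many contacts

10\) Consider a state of (13) at a time $t\in(0,\eta]$ with $y=\dot y=0$. Describe it by the triple $(t,\xi,\hat m)$, where
$$\xi=\big(z^0(0)-\hat z,\ (\hat y''-2)/6\big).$$
Assume that $|\hat m|_\infty\le B:=1+\max z^0$. Apply the control $(-\frac72,\frac72,-\frac72)$ with switchings at $s_1,s_2$, and require that
$$\hat z(\zeta)=\hat z'(\zeta)=0,\qquad \hat y(S)=\hat y'(S)=0 .$$

For the limit system and $\xi=0$ these equations have the solution $(s_1,\zeta,s_2,S)=(5,\frac{11}2,6,7)$. Their Jacobian there is nonsingular, by (16) and the nondegeneracy of both contacts. So for small $\xi$ and $\eta$ they have a unique nearby solution, which depends continuously on the data. The resulting functions $\hat y,\hat z$ are $C^2$-close to $y^0,z^0$ and have exact double zeros at the contacts. Hence they are nonnegative.

We call this motion a *cycle*. Its final triple $(t^+,\xi^+,\hat m^+)$, taken in the scale $\ell(t^+)$, satisfies
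$$t<t^+\le2t,\qquad |\hat m^+|_\infty\le B,\qquad \xi^+=M_0\xi+O(|\xi|^2)+o(1). \tag{17}$$
The second relation follows from (14) and the growth of $\ell$. The third follows from Step 9, since the variation of $S$ removes the multiple of $P$.

Write $\xi=\xi^{\rm u}e_{\rm u}+\xi^{\rm s}e_{\rm s}$, where $e_{\rm u},e_{\rm s}$ are eigenvectors of $M_0$ for $\Lambda$ and $-25/\Lambda$. Since $M_0$ is a positive matrix, we can choose them so that both vectors $e_{\rm u}\pm e_{\rm s}$ have positive entries.

**Lemma 8.** *Let $\rho>0$ be small, and let $\eta$ be small depending on $\rho$. For every $t_0\in(0,\eta]$ there is a feasible trajectory $X$ on $[0,t_0]$ that starts at $x_*$ and consists of cycles on intervals $[t_j,t_{j-1}]$, $j\ge1$, with $t_j\to0$ and $|\xi_j^{\rm u}|,|\xi_j^{\rm s}|\le\rho$. All its points belong to $\mathcal D$.*

**Proof.** We use a fixed point argument of the kind familiar from shadowing theory, cf. [13]. Consider all sequences of triples $(t_j,\xi_j,\hat m_j)$, $j\ge0$, with the given $t_0$ and with
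$$\xi_0^{\rm u}=-\rho,\qquad 2^{-j}t_0\le t_j\le t_0,\qquad |\xi_j^{\rm u}|,|\xi_j^{\rm s}|\le\rho,\qquad|\hat m_j|_\infty\le B .$$
They form a convex set, compact in the product topology. Define a new sequence by the following replacements for $j\ge1$:
$$t_j\leftarrow\frac{t_{j-1}t_j}{t_j^+},\qquad \xi_j^{\rm u}\leftarrow\xi_j^{\rm u}+\frac{\xi_{j-1}^{\rm u}-(\xi_j^+)^{\rm u}}\Lambda,\qquad \xi_{j-1}^{\rm s}\leftarrow(\xi_j^+)^{\rm s},\qquad \hat m_{j-1}\leftarrow\hat m_j^+ .$$

By our choice of $\rho$ and $\eta$, both eigencomponents of the error in (17) are at most $\rho/2$ in modulus. So this continuous map takes the set into itself, and it has a fixed point by the Schauder–Tychonoff theorem. At a fixed point each cycle ends where the next one in time begins. Since $t_{j-1}-t_j\ge6\ell(t_j)$, we have $t_j\to0$. The coordinates $y,\dot y,\ddot y,z,m$ tend to zero with $t$, so the trajectory starts at $x_*$.

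It remains to steer $X(t_0)$ to the origin. Since $\xi_0^{\rm u}=-\rho$, at the time $t_0$ we have
$$\hat z\ge z^0(0)+c\rho,\qquad \hat y''=2\theta,\qquad 0<\theta\le1-c\rho,$$
with a fixed $c>0$. We first prescribe $y$ and recover $u$ from the equations. Take $\hat y=\chi(s)y^0(s)$, where $\chi=\theta$ near $s=0$ and then decreases slowly to zero. After that, raise $\hat y$ slowly and smoothly to the constant $8/3$.

The duration of this motion in $s$ depends only on $\rho$. In the limit system, $\hat z\ge c\rho$ along it, and the control is separated from its bounds. So for small $\eta$ it is feasible in (13). At its end $\hat z',\hat z'',\hat z'''$ are $o(1)$.

Now prescribe $z$ instead.  Bring these three derivatives to zero during a unit interval of $s$, with $\hat z^{(4)}=o(1)$, and keep $z>0$ constant afterwards. By (14), $z$ and $m$ remain $O(\ell^4)$ forever, where $\ell=\ell(t_0)$. Hence
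$$y=w-\dot z+4\eta\dot e\ge(\tfrac83-o(1))\ell^3>0,\qquad u=\bar u+o(1),$$
so this motion is feasible too. It tends to the equilibrium $x=1-z$. All equilibria $x=\mathrm{const}<1$ are interior points of $K$. By local controllability we can reach this equilibrium in finite time, and then move slowly to $x=0$. $\square$

### 5.4 Analysis of the multipliers

We show that a feasible trajectory that has once joined $X$ must follow it closely until the last few cycles. The prototype of this effect is the extremal property of equioscillating perfect splines in Landau's problem on a half-line, due to Schoenberg and Cavaretta [9].

**Lemma 9.** *There is a constant $C$, independent of small $\rho,\eta$ and of $t_0$ and $N$, with the following property. Let a trajectory start from $X(t_N)$ at time $t_N$ and be feasible on $[t_N,t_0]$. Let $\Delta u$ be the difference between its control and that of $X$. Then*
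$$\epsilon_j:=\frac1{\ell(t_j)}\int_{t_j}^{t_{j-1}}|\Delta u|\,dt\le C\,2^{-j},\qquad j=1,\dots,N. \tag{18}$$

**Proof.** On cycle $j$ put $\ell=\ell(t_j)$, and let $\Delta(s)$ be the difference of the two functions $x$, divided by $\ell^7$. Then
$$\Delta^{(7)}=\Delta u,\qquad \Delta\hat z=-(\partial_s+\ell)^3\Delta,\qquad \Delta\hat y=\partial_s(\partial_s+\ell)^3\Delta+4\eta\ell^3\Delta'.$$
Denote by $J_j\in\mathbb R^7$ the vector $(\Delta,\dots,\Delta^{(6)})$ at the time $t_j$, in the scale $\ell(t_j)$.

By Cauchy's formula, $J_{j-1}$, $\Delta\hat z(\zeta)$ and $\Delta\hat y(S)$ are linear in $J_j$ and $\Delta u$. So for a row vector $p$ and numbers $\mu,\nu$ there is an identity
$$pJ_{j-1}=p'J_j+\mu\,\Delta\hat z(\zeta)+\nu\,\Delta\hat y(S)+\int_0^S\psi\,\Delta u\,ds \tag{19}$$
with some row vector $p'$ and some function $\psi$. Choose $\mu,\nu$ so that $\psi(s_1)=\psi(s_2)=0$. This is a nonsingular triangular system, because $s_1<\zeta<s_2<S$.

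Then $p'=pM_j$ for a matrix $M_j$. Substituting for $\Delta u$ two impulses at $s_1,s_2$ that annihilate $\Delta\hat z(\zeta)$ and $\Delta\hat y(S)$, we see that for the periodic limit trajectory this matrix is $M$. Therefore all $M_j$ are uniformly close to $M$ when $\rho$ and $\eta$ are small.

Let us compute (19) for the periodic trajectory and the left eigenvector $p^0$ of $M$ with eigenvalue $\Lambda$. This vector annihilates the subspace $Q=0$ and the polynomial $P$. So it has the form
$$p^0(Q)=Q_0+k_1Q_1+k_2Q_2+k_3Q_3,\qquad k_3=\frac{\Lambda-97}{32}\in(164,165),\qquad k_2=\frac83+\frac{k_3}6 .$$
An impulse at $s=7-r$ gives
$$6\psi=r^3-3(\nu-k_1)r^2+3k_2r+k_3+\mu\,(r-\tfrac32)_+^3 .$$
The condition $\psi=0$ at $r=1$ yields $\nu-k_1=3+k_3/2$. The substitutions $Q=1$ and $Q=s$, with $\Delta u=0$, yield
$$\mu=\Lambda-1>0,\qquad \Lambda k_1=7+\tfrac{11}2\mu-(3+k_3/2)>0 .$$
Hence $\nu>0$, and
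$$6\psi=(r-1)\big(r^2-(8+\tfrac32k_3)r-k_3\big)+\mu\,(r-\tfrac32)_+^3 .$$

On $[0,\frac32]$ this function has only the simple zero $r=1$, where it passes from plus to minus. For $r\ge\frac32$ its coefficients in ascending powers of $r-\frac32$ have signs $(-,-,-,+)$. By Descartes' rule it has exactly one more zero, which is simple and is $r=2$. Thus $\psi<0$ where the control of the periodic trajectory is maximal, and $\psi>0$ where it is minimal.

These signs persist for the cycles of $X$ if $p$ is close to $p^0$. Indeed, $\psi$ changes little in $C^1$ and vanishes at the exact switching times. Moreover, $|\psi(s)|\ge c\min(|s-s_1|,|s-s_2|)$. Feasibility gives
$$\Delta\hat z(\zeta)\ge0,\qquad\Delta\hat y(S)\ge0,\qquad\psi\,\Delta u=|\psi|\,|\Delta u|.$$
Since $|\Delta u|\le7$, identity (19) implies, with another fixed $c>0$,
$$pJ_{j-1}\ge pM_jJ_j+c\,\epsilon_j^2. \tag{20}$$

The eigenvalue $\Lambda$ is simple, and all other eigenvalues of $M$ have modulus at most one. Hence, in an adapted norm, a narrow cone around $p^0$ is mapped into itself by all matrices close to $M$. The component along $p^0$ is then multiplied by more than $4$. Apply (20) successively to $p^0$, $p^0M_1$, $p^0M_1M_2$, and so on, after normalizing each of them. Since $J_N=0$, we get
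$$p^0J_0\ge c\sum_{j=1}^N4^{j-1}\epsilon_j^2 .$$

On the other hand, $\ell(t_j)\le\ell(t_0)$ and $t_0-t_j\le8j\,\ell(t_0)$. So Cauchy's formula for the chain gives $|J_0|\le C\sum_jj^6\epsilon_j$. By the Cauchy–Schwarz inequality, $\sum_j4^j\epsilon_j^2$ is bounded by a fixed constant, which proves (18). $\square$

*Remark 2.* Identity (19) is the integrated adjoint equation of the Dubovitskii–Milyutin maximum principle [6]. Here $-\psi$ is the switching function, and $\mu,\nu$ are atoms of the measures. Like the degenerate multipliers of [4, Remark 2], they come from the constraints alone and do not involve the cost.

### 5.5 The jump of the Bellman function

11\) Fix $j$ with $C2^{-j}<1$ in (18). Construct two trajectories $X^1,X^2$ by Lemma 8, with $t_0=\eta$ and $t_0=\eta-2\ell(\eta)$, respectively. Let $u^1,u^2$ be their controls, and use the time $s=(t-\eta)/\ell(\eta)+7j$.

If $\rho$ and then $\eta$ are small enough, the endpoints and switching times of cycle $j$ are within $0.1$ of $0,5,6,7$ for $X^1$, and of $-2,3,4,5$ for $X^2$. So the interval $[3.1,\,3.9]$ lies in cycle $j$ of both trajectories. On it $u^1=-7/2$ and $u^2=7/2$.

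Let $X$ be either trajectory. The function $t+V(X(t))$ is nondecreasing, so $V(X(t))$ has a limit as $t\to0+$, which is at least $V(x_*)$. Suppose that the limit equals $V(x_*)$. Follow $X$ up to the time $t_N$, then move optimally, and then wait at the origin. As $N\to\infty$, these controls have a limit point that is optimal for $x_*$. By Lemma 2 it is the unique optimal control $u^*$.

The $L^1$ norm is weakly lower semicontinuous, so $u^*$ satisfies the bound (18) relative to $X$. If this happened for both trajectories, we would have
$$5.6=\int_{3.1}^{3.9}|u^1-u^2|\,ds\le\int_{3.1}^{3.9}\big(|u^1-u^*|+|u^*-u^2|\big)\,ds\le2,$$
which is false. So for at least one of them the limit exceeds $V(x_*)$.

12\) For $n>7$, take the chain $x^{(n)}=u$ and impose (13) on $x^{(n-7)}$ in place of $x$. Lift $X^1,X^2$ by integration with zero initial values.

The lifted trajectories lie in the admissible set. Indeed, once the last seven coordinates have been brought to zero, the free motion $x(t)$ is a polynomial of degree less than $n-7$. Counting the time from this moment, multiply it by the cutoff $\chi_0(t/R)$ from Lemma 7. The derivatives of orders $n-7,\dots,n$ of the product are $O(1/R)$. So for large $R$ this motion is feasible and ends at the origin. Lemma 9 and Step 11 apply without change.

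We have proved the following.

**Theorem 2.** *Let $n\ge7$, and let $\eta>0$ be sufficiently small. Consider the time-optimal transfer to the origin for the chain $x^{(n)}=u$, $|u|\le7/2$, under the two linear state constraints (13) imposed on $x^{(n-7)}$. Then there are a pinch point $x_*\in\mathcal D$ and a feasible trajectory $X(t)\in\mathcal D$ with $X(0)=x_*$ such that*
$$\lim_{t\to0+}V(X(t))>V(x_*).$$
*In particular, the Bellman function is discontinuous on the admissible set, and the bound $n\le6$ in Theorem 1 cannot be improved.*

## 6 Conclusion

For a controllable linear system with a bounded scalar control, in a polyhedron containing the origin in its interior, the Bellman function can be discontinuous only if the polyhedron has a pinch point. Up to dimension six it is continuous even then. In dimension seven, constraints of orders three and four can be flat at the same point. An arbitrarily small initial oscillation between them can then be forced to grow for a fixed time.

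Our proof of continuity gives no modulus, and it would be useful to find one. Two further questions remain open here. The first is whether, for $n\ge7$, a jump can occur when all constraints have order at most three. The second is what replaces Theorem 1 for several controls, where Lemma 1 no longer holds.
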